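# Convergent Model Reference Adaptive Control Identifies Almost Every Plant without Redundant Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is commonly held that an adaptive law can learn a model reference controller without identifying the plant. We examine this for arbitrary causal, possibly randomized, laws acting on a discrete-time linear plant with measured state, either without noise or with white Gaussian process noise. For almost every plant that satisfies the matching equations and has an input matrix of full column rank, we prove that convergence of the gains almost surely makes the data informative for system identification. Without noise, the shortest informative experiment for almost every matched plant has length equal to the order plus the rank of the input matrix, so identification is avoidable exactly when inputs are redundant. With noise, we prove a quantitative version. It extends to every smooth stabilizing state-feedback design whose derivative is surjective almost everywhere, provided there are no more inputs than states. For almost every plant, a mean-square control error $\varepsilon\to0$ forces excitation of order at least $\log(1/\varepsilon)$ in every direction. For model reference control this order is attained, and we find the sharp constant when there is one input or the cumulative feedback error is subpolynomial.

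## I. Introduction

Since the self-tuning regulator [2], adaptive control has distinguished between learning a controller and learning a plant. Under a fixed feedback $u=Kx$, the data reveal only $A+BK$. For model reference adaptive control (MRAC) this seems harmless, because the matching equations concern only the closed loop. Wang, Baldi and van Waarde [1] expressed the distinction in terms of data informativity, and asked which conditions on the data are needed for the gains to converge.

An adaptive law, however, has to find the correct gain, and its search generates data too. We ask whether any law can complete this search without identifying the plant along the way.

### A. State of the art on data requirements in MRAC

Data informativity [3] characterizes the data sets from which a given controller can be designed. For model reference control this was done in [4]. In [1], informativity for model reference control is shown to be strictly weaker than informativity for identification, unless the input matrix of the reference model has rank equal to the number of plant inputs. That paper also constructs a convergent law that uses only the weaker property. A continuous-time version with bounded noise appears in [5].

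The data that separate the two properties in [1, Theorem 1] are generated by the ideal gains, which the law does not know. It remained open whether an adaptive law can generate such data for more than a negligible set of plants without redundant inputs.

### B. State of the art on identification in adaptive control

Classical analyses of minimum variance regulation show that the parameter estimates converge to a random multiple of the true parameter [6], [7]. The objectives for which the limiting closed loop determines the controller are studied in [8], [9]. They include pole placement but not linear quadratic control. Recent work obtains logarithmic or polylogarithmic regret when the controller is identifiable under the optimal feedback, even if the plant is not [10], [11].

Particular algorithms are known to identify more than the limiting loop reveals. Lai and Robbins [12] proved consistency of slope estimates in stochastic approximation. The closest work is by Liu [13], who proved strong consistency of the single-input least squares self-tuning regulator through a logarithmic information bound. His proof uses the least squares recursion, and it needs neither Gaussian noise nor an exceptional null set.

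Logarithmic lower bounds for general algorithms are known for regret and prediction error [14], [15]. They do not give excitation directly: a constant wrong gain has linear regret and produces rank-deficient data.

### C. Contributions

Our lower bounds hold for every adaptive law, outside a null set of plants that depends on the law. The noise is either absent or white and Gaussian.

- Without redundant inputs, convergence of the MRAC gains implies informativity for identification, and the two informativity notions coincide (Theorem 1). Least squares, constrained by the limiting gains, recovers the plant (Theorem 2). No stability, convergence rate or richness of the reference is assumed.
- Without noise, the optimal informative time is $n+\operatorname{rank}B_{\rm s}$ (Corollary 1). In [1] it was located between $n+\operatorname{rank}B_{\rm m}$ and $n+m$.
- With noise and $m\le n$, every self-tuning law generates excitation at least logarithmic in its accuracy. This holds for all smooth stabilizing designs with almost everywhere surjective derivative (Theorem 3 and Corollary 2).
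- For MRAC with noise variance $\sigma^2$ and no redundant inputs, the sharp constant is $n\sigma^2$ when there is one input or the cumulative feedback error is subpolynomial (Theorem 4 and Proposition 1).

### D. Outline

Section II collects preliminaries and Section III states the problem. Section IV treats informativity, and Section V the growth of excitation. Examples and conclusions follow in Sections VI and VII.

## II. Preliminaries

### A. Notation

We write $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The $j$-th largest singular value is $s_j$, the pseudoinverse is $(\cdot)^\dagger$, and Hausdorff dimension is $\dim_H$. Sums over $s<t$ start at $s=0$. Constants in almost sure (a.s.) estimates may depend on the sample path.

We use the martingale strong law in the following form [16, Lemma 2]. If $\omega(s)$ are martingale differences with bounded conditional variances and $a(s)$ is determined by the past, then a.s.
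$$\sum_{s<t}a(s)\omega(s)=o\Big(\sum_{s<t}a(s)^2\Big)+O(1).\tag{1}$$

### B. Data spaces and Bayesian embedding

Consider the regression
$$y(t)=\Theta z(t)+\omega(t),\qquad \Theta\in\mathbb R^{k\times d},\tag{2}$$
with independent $\omega(t)\sim N(0,\sigma^2I)$ and $\sigma\ge0$. The regressor $z(t)$ is measurable with respect to the $\sigma$-field $\mathcal F_t$ generated by $y(0),\dots,y(t-1)$ and an independent random seed. Let $V(t)=\sum_{s<t}z(s)z(s)^\top$.

**Definition 1.** Let $\mathcal N$ be the subspace of all $\zeta$ for which $\sum_t(\zeta^\top z(t))^2$ is zero (if $\sigma=0$) or finite (if $\sigma>0$). The *data space* is $\mathcal D=\mathcal N^\perp$.

For $\sigma=0$, $\mathcal D$ is the union of the spaces $\mathcal D_t=\operatorname{im}V(t)$. For $\sigma>0$, the likelihood ratio of a fixed alternative $\Theta'$ to $\Theta$ a.s. tends to zero exactly when $\sum_t|(\Theta'-\Theta)z(t)|^2=\infty$. In both cases, the alternatives that are never refuted are those that agree with $\Theta$ on $\mathcal D$.

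Put $P_t=(I+\sigma^{-2}V(t))^{-1}$ if $\sigma>0$. If $\sigma=0$, let $P_t$ be the orthogonal projector onto $\ker V(t)$. These matrices decrease to a limit $P_\infty$. The next lemma is the Bayesian embedding of [17], [18], [7].

**Lemma 1.** *Let $\Theta$ have independent standard Gaussian entries, independent of the noise and the seed.*

*(a) For $t\le\infty$, given $\mathcal F_t$, the rows of $\Theta$ are independent Gaussian vectors with covariance $P_t$.*

*(b) $\ker P_\infty=\mathcal D$.*

*(c) A.s. on $\{\mathcal D=\mathbb R^d\}$, the least squares estimate converges to $\Theta$.*

*Proof.* For finite $t$, (a) is the conditionally Gaussian Kalman filter. For $t=\infty$, apply martingale convergence to the conditional means and characteristic functions.

For $\sigma=0$, (b) and (c) are immediate. Let $\sigma>0$. If $\zeta\in\mathcal N$ and $P_\infty g=0$, then $(\zeta^\top g)^2\le(\zeta^\top P_t^{-1}\zeta)(g^\top P_tg)\to0$. Conversely, $P_\infty P_t^{-1}P_\infty\le P_\infty$ gives $\operatorname{im}P_\infty\subseteq\mathcal N$. This proves (b). On $\{P_\infty=0\}$, the conditional mean $\hat\Theta_t$ converges to $\Theta$ and $V(t)^{-1}\to0$. The least squares estimate is $\hat\Theta_t(I+\sigma^2V(t)^{-1})$, which proves (c). ∎

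By Fubini's theorem, anything that holds a.s. under this prior holds a.s. for Lebesgue almost every fixed $\Theta$.

## III. Problem Formulation

Consider the plant and reference model
$$x(t+1)=A_{\rm s}x(t)+B_{\rm s}u(t)+w(t),\qquad x_{\rm m}(t+1)=A_{\rm m}x_{\rm m}(t)+B_{\rm m}r(t),$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and independent $w(t)\sim N(0,\sigma^2I)$, $\sigma\ge0$. The initial state and the bounded reference $r$ are fixed. As in [1], $A_{\rm m}$ is Schur and $(A_{\rm m},B_{\rm m})$ is controllable. The matching equations are
$$A_{\rm s}+B_{\rm s}K=A_{\rm m},\qquad B_{\rm s}L=B_{\rm m}.\tag{3}$$

An *adaptive law* is any sequence of Borel maps that produces $u(t)$ and gains $\hat K(t),\hat L(t)$ from $x(0),\dots,x(t)$ and a seed independent of $w$. This includes the controllers $u=\hat Kx+\hat Lr+v$ of [1], but we impose no relation between the gains and the input. The gains *converge* if
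$$A_{\rm s}+B_{\rm s}\hat K(t)\to A_{\rm m},\qquad B_{\rm s}\hat L(t)\to B_{\rm m}.\tag{4}$$
For the plant, $V(t)$ and $\mathcal D$ refer to the regressor $z(t)=(x(t),u(t))\in\mathbb R^{n+m}$.

Let $\mathcal M_k$ be the set of plants with $\operatorname{rank}B_{\rm s}=k$ for which (3) is solvable. Each has the form
$$[A_{\rm s}-A_{\rm m}\ \ B_{\rm s}]=W\Theta,\qquad\Theta\in\mathbb R^{k\times(n+m)},\tag{5}$$
where the columns of $W$ are an orthonormal basis of $\operatorname{im}B_{\rm s}\supseteq\operatorname{im}B_{\rm m}$. Thus $\mathcal M_k$ is a smooth manifold, and "almost every plant in $\mathcal M_k$" refers to Lebesgue measure in its charts. The inputs are *redundant* if $k<m$.

Some exceptional set is unavoidable, since a law that applies fixed gains succeeds on every plant that they happen to match.

**Problem 1.** Determine whether some adaptive law achieves (4), for a set of plants of positive measure, with data that do not identify the plant. If not, determine how much excitation successful adaptation must generate.

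## IV. Informativity of Adaptively Generated Data

### A. The two informativity conditions

Let
$$T_{\rm s}=\begin{bmatrix}I&0\\A_{\rm s}&B_{\rm s}\end{bmatrix},\qquad T_{\rm m}=\begin{bmatrix}I&0\\A_{\rm m}&B_{\rm m}\end{bmatrix}.$$

**Definition 2.** The data are *informative for identification* if $\mathcal D=\mathbb R^{n+m}$. They are *informative for model reference control* if $\operatorname{im}T_{\rm m}\subseteq T_{\rm s}\mathcal D$.

For $\sigma=0$ these are the conditions of [1, Lemmas 2 and 3], applied to the whole trajectory. For $\sigma>0$, the first is equivalent to $\lambda_{\min}(V(t))\to\infty$.

### B. Relation between the two conditions

The key fact is that no adaptive experiment can place $\mathcal D$ in special position with respect to $\ker\Theta$. With noise, the reason is that the data locate the subspace $\mathcal D$ much more precisely than they determine $\Theta$ on it.

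**Lemma 2.** *Under the assumptions of Lemma 1, a.s.*
$$\dim\Theta\mathcal D=\min\{k,\dim\mathcal D\}.$$
*If $\sigma=0$, the same holds for every $\mathcal D_t$.*

*Proof.* Let $\sigma=0$. The space $\Theta\mathcal D_t$ is $\mathcal F_t$-measurable. If $z(t)\notin\mathcal D_t$, then $\Theta z(t)$ has a conditional density. It therefore lies a.s. outside $\Theta\mathcal D_t$, unless this space is $\mathbb R^k$. Induction on $t$ proves the claim.

Let $\sigma>0$. The cases $\dim\mathcal D\in\{0,d\}$ are trivial, so fix $0<l<d$ and put $j=\min\{k,l\}$. Let $\Lambda_t$ be the diagonal matrix of the $l$ smallest eigenvalues of $P_t$. Let $U_t$ contain corresponding orthonormal eigenvectors, chosen measurably. Given $\mathcal F_t$, the matrix
$$Y_t=\Theta U_t\Lambda_t^{-1/2}\in\mathbb R^{k\times l}$$
has independent Gaussian entries of unit variance. Whatever their means,
$$\mathbb P(s_j(Y_t)\le\delta)\le j^{3/2}\delta\qquad(\delta>0).$$
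This is a standard estimate from smoothed analysis [19]. Indeed, if $s_j(Y_t)\le\delta$, some column of the leading $j\times j$ submatrix lies within $\sqrt j\,\delta$ of the span of the others. For each column, this has probability at most $\sqrt j\,\delta$. Fatou's lemma now gives
$$\mathbb P(s_j(Y_t)\to0)=0.\tag{6}$$

Consider a path with $\dim\mathcal D=l$. Let $\alpha$ be the smallest positive eigenvalue of $P_\infty$, and let $\delta_t=\|P_t-P_\infty\|_2\to0$. For $g\in\mathcal D$ we have $P_tg=(P_t-P_\infty)g$. Since $P_t-P_\infty\ge0$,
$$|P_tg|^2\le\delta_t\,g^\top P_tg.$$
Write $g=U_ta+g'$ with $U_t^\top g'=0$, and put $v=\Lambda_t^{1/2}a$. The other $d-l$ eigenvalues of $P_t$ are at least $\alpha$, so
$$\alpha^2|g'|^2\le\alpha\,g'^\top P_tg'\le|P_tg'|^2\le\delta_t\,g^\top P_tg.$$
Once $\delta_t\le\alpha/2$, we get $|v|^2=g^\top P_tg-g'^\top P_tg'\ge\frac12g^\top P_tg$. Hence the linear map $g\mapsto v$ is injective on $\mathcal D$, and $|g'|\le\alpha^{-1}\sqrt{2\delta_t}\,|v|$. If also $\Theta g=0$, then
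$$|Y_tv|=|\Theta g'|\le\alpha^{-1}\sqrt{2\delta_t}\,\|\Theta\|_2|v|.$$
If $\dim\Theta\mathcal D<j$, such vectors $v$ fill a subspace of dimension at least $l-j+1$. The min-max principle then gives $s_j(Y_t)\to0$, which has probability zero by (6). ∎

**Theorem 1.** *Let $\sigma\ge0$ and fix any adaptive law. For almost every plant in $\mathcal M_k$, the following hold a.s.*

*(a) If the gains converge, the data are informative for model reference control.*

*(b) The data are informative for model reference control if and only if $T_{\rm s}\mathcal D=\operatorname{im}T_{\rm s}$. In that case $\dim\mathcal D\ge n+k$.*

*In particular, if $k=m$, the two informativity conditions coincide, and convergence of the gains implies both.*

*Proof.* Fix $W$ in (5) and give $\Theta$ the Gaussian prior. Then
$$y(t):=W^\top(x(t+1)-A_{\rm m}x(t))=\Theta z(t)+W^\top w(t).$$
After adding the independent sequence $(I-WW^\top)w$ to the seed, we are in the setting of Lemma 1. By Fubini's theorem, it suffices to prove the claims under this prior.

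(a) Let $g_t$ be a fixed column of
$$G_t=\begin{bmatrix}I&0\\\hat K(t)&\hat L(t)\end{bmatrix},$$
and let $\theta$ be the first row of $\Theta$. Condition (4) says that $\Theta G_t\to[0\ \ W^\top B_{\rm m}]$. In particular, $\theta g_t$ tends to a deterministic number $c$.

Given $\mathcal F_\infty$, the variable $\theta g_t$ is Gaussian with variance $g_t^\top P_\infty g_t$. On the event that this variance exceeds $\nu>0$ infinitely often, Fatou's lemma gives
$$\mathbb P(\theta g_t\to c\mid\mathcal F_\infty)\le\liminf_t\mathbb P(|\theta g_t-c|\le\delta\mid\mathcal F_\infty)\le\delta/\sqrt\nu$$
for every $\delta>0$. So (4) a.s. implies $g_t^\top P_\infty g_t\to0$, that is, $\operatorname{dist}(g_t,\mathcal D)\to0$. Since $T_{\rm s}G_t\to T_{\rm m}$ and $T_{\rm s}\mathcal D$ is closed, $\operatorname{im}T_{\rm m}\subseteq T_{\rm s}\mathcal D$.

(b) Sufficiency follows from (3). For necessity, note that $T_{\rm s}z=(x,A_{\rm m}x+W\Theta z)$ for $z=(x,u)$. Informativity therefore gives, for each $x$, a vector $(x,u)\in\mathcal D\cap\ker\Theta$. Hence $\Theta$ is not injective on $\mathcal D$, and Lemma 2 yields $\Theta\mathcal D=\mathbb R^k$. Together, these facts show that $z\mapsto(x,\Theta z)$ maps $\mathcal D$ onto $\mathbb R^{n+k}$. Thus $\dim T_{\rm s}\mathcal D=n+k=\operatorname{rank}T_{\rm s}$. ∎

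**Remark 1** (Sufficiency). The proof allows the law to know $\operatorname{im}B_{\rm s}$. With this knowledge and $k=m$, informativity for identification is also sufficient for almost every plant. By Lemma 1(c), the gains computed from the least squares estimate of $\Theta$ then converge.

For $\sigma=0$, let $T^*$ be the first $t$ with $\operatorname{im}T_{\rm m}\subseteq T_{\rm s}\mathcal D_t$. This is the informative time of [1].

**Corollary 1.** *Let $\sigma=0$. Every law has $T^*\ge n+k$ a.s. for almost every plant in $\mathcal M_k$. One law, which does not use $k$, a.s. achieves (4) with $T^*\le n+k$ and $\dim\mathcal D\le n+k$ for every plant in $\mathcal M_k$. Hence convergence without identification is possible on a subset of $\mathcal M_k$ of positive measure if and only if $k<m$.*

*Proof.* The proof of Theorem 1(b) applies to $\mathcal D_t$. If $T^*$ is finite, it gives $T^*\ge\dim\mathcal D_{T^*}\ge n+k$.

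For the converse, apply independent standard Gaussian inputs until time $T^*$. This time is recognizable, because $T_{\rm s}z(t)=(x(t),x(t+1))$ is measured. The pair $(A_{\rm s},W)$ is controllable by (5). For a controllable pair with $k$ inputs and any initial state, some input sequence makes the first $n+k$ state-input vectors linearly independent [20, Theorem 1]. The determinant of the vectors $(x(s),W^\top B_{\rm s}u(s))$, $s<n+k$, is therefore a nonzero polynomial in the inputs. Hence $T^*\le n+k$ a.s.

At time $T^*$, compute from the data a matrix $G$ with columns in $\mathcal D_{T^*}$ and $T_{\rm s}G=T_{\rm m}$. Its last $m$ rows $[K\ \ L]$ solve (3). From then on apply $u=Kx+Lr$, which keeps $z(t)$ in $\operatorname{im}G\subseteq\mathcal D_{T^*}$. ∎

### C. Recovering the plant

The plant can be recovered without knowing $\operatorname{im}B_{\rm s}$.

**Theorem 2.** *Let $\sigma\ge0$ and fix any adaptive law. For almost every plant in $\mathcal M_m$, a.s. on the event (4), the gains have a limit $(K,L)$ and*
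$$(A_{\rm s},B_{\rm s})=\lim_{t\to\infty}\ \operatorname*{argmin}_{A+BK=A_{\rm m},\ BL=B_{\rm m}}\ \sum_{s<t}|x(s+1)-Ax(s)-Bu(s)|^2.$$

*Proof.* As $B_{\rm s}$ is injective, the gains tend to the unique solution $(K,L)$ of (3). Deleting dependent columns of $B_{\rm m}$, and the same columns of $L$, does not change the constraints. So assume that both matrices have full column rank $q$.

The plants matched by $(K,L)$ are
$$B=B_{\rm m}L^\dagger+CN^\top,\qquad A=A_{\rm m}-BK,\qquad C\in\mathbb R^{n\times(m-q)},$$
where the columns of $N$ form a basis of $\ker L^\top$. With $N$ chosen smoothly in $L$, the triple $(K,L,C)$ gives local coordinates on $\mathcal M_m$. It thus suffices to treat almost every $C$ for fixed $(K,L)$. If $q=m$, there is nothing to prove. Otherwise, with $e=u-Kx$,
$$x(t+1)-A_{\rm m}x(t)-B_{\rm m}L^\dagger e(t)=CN^\top e(t)+w(t).$$
This has the form (2), and its regressor is a surjective linear image of $z(t)$. Its data space is therefore full whenever $\mathcal D=\mathbb R^{n+m}$. Theorem 1 and Lemma 1(c) complete the proof. ∎

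## V. Excitation Generated by Successful Adaptation

We now let $\sigma>0$, quantify the excitation, and allow objectives other than model matching.

### A. Closed-loop estimates

We index plants by the gain to be learned. Let $\mathcal K\subset\mathbb R^{m\times n}$ be bounded. Let $K\mapsto(A(K),B(K))$ be Lipschitz on $\mathcal K$, with each $A(K)+B(K)K$ Schur. The ideal input is $Kx(t)+f(t)$, where the bounded deterministic sequence $f$ may depend on $K$. In MRAC, $f=Lr$.

For a given adaptive law, let $\mathbb P_K$ be the distribution of the seed and the trajectory. Define
$$\mu_K(t)=A(K)x(t)+B(K)u(t),\qquad e(t)=u(t)-Kx(t),$$
$$R(t)=\sum_{s<t}e(s)e(s)^\top,\qquad\varepsilon(t)=\frac1t\Big(1+\sum_{s<t}|e(s)-f(s)|^2\Big).$$
The law *self-tunes* on the event $\mathcal T=\{\varepsilon(t)\to0\}$. For $\beta\in[0,1]$, let $\mathcal T_\beta$ be the part of $\mathcal T$ on which $\operatorname{tr}R(t)\le t^{\beta+o(1)}$. Note that $\mathcal T_1=\mathcal T$.

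The input energy that no constant feedback explains is the Schur complement $S(t)$ of the state block of $V(t)$:
$$\eta^\top S(t)\eta=\min_{\xi\in\mathbb R^n}\sum_{s<t}(\eta^\top u(s)-\xi^\top x(s))^2.$$
Replacing $u$ by $e$ does not change this minimum. In particular, $S(t)\le R(t)$.

Let $I_i=\{2^{i-1},\dots,2^i-1\}$ for $i\ge1$.

**Lemma 3.** *A.s., $\mathcal T$ implies (i), and (i) implies (ii) and (iii):*

*(i) $\sum_{s<t}|z(s)|^2=O(t)$;*

*(ii) $\liminf_i2^{-i}\lambda_{\min}\big(\sum_{s\in I_i}x(s)x(s)^\top\big)>0$;*

*(iii) for some $C$, all large $t$, all $\xi$ and all unit vectors $\eta$,*
$$t|\xi|^2\le C\Big(\log t+\sum_{s<t}(\xi^\top x(s)-\eta^\top f(s))^2\Big).$$

*Proof.* On $\mathcal T$, the state is the response of a stable system to $e$ and $w$, both of which have energy $O(t)$. This gives (i).

Under (i), we have $\sum_{s<t}\mu_K(s)w(s)^\top=o(t)$ by (1). Also $\sum_{s<t}w(s)w(s)^\top=\sigma^2tI+o(t)$, and Gaussian tail bounds give $\sum_{s<t}f(s+1)w(s)^\top=O(\sqrt{t\log t})$. Substitute $x(s+1)=\mu_K(s)+w(s)$ and expand the squares. The sum in (iii) is then at least
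$$(\sigma^2-o(1))\,t|\xi|^2-O(\sqrt{t\log t})\,|\xi|,$$
which proves (iii). The same expansion over $I_i$, without $f$, proves (ii). ∎

The next lemma converts feedback error into excitation. If the input is close to a constant feedback up to time $t$, that feedback must be accurate. The error was then already small at a suitable earlier time. A related comparison of two times is used for the least squares regulator in [13, Lemma 4.3].

**Lemma 4.** *A.s. on $\mathcal T$,*
$$\liminf_t\frac{\lambda_{\min}(S(t))}{\log(1/\varepsilon(t))}\ \ge\ \liminf_t\frac{\lambda_{\min}(R(t))}{\log t},$$
*and $\lambda_{\min}(V(t))\ge c\,\lambda_{\min}(S(t))$ for some $c>0$ and all large $t$.*

*Proof.* Write $\varepsilon=\varepsilon(t)$, $\ell=\log(1/\varepsilon)$ and $\lambda=\lambda_{\min}(S(t))$. We may assume that the left side is finite, and work along a sequence that attains it. Then $\lambda=O(\ell)$.

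Choose a unit vector $\eta$ and a vector $\xi$ with $\sum_{s<t}(\eta^\top e(s)-\xi^\top x(s))^2=\lambda$. By Lemma 3(iii),
$$t|\xi|^2\le C(\log t+2\lambda+2t\varepsilon).$$
Since $1/t\le\varepsilon\to0$ and $a\log(1/a)$ increases near zero, we have $(\log t)/t\le\varepsilon\ell$. Hence $|\xi|^2=O(\varepsilon\ell)$.

Put $\tau=\lfloor1/(\varepsilon\ell)\rfloor$. Then $\tau\le t$ and $\log\tau\sim\ell$. By the triangle inequality and Lemma 3(i),
$$\sqrt{\eta^\top R(\tau)\eta}\le\sqrt\lambda+|\xi|\,O(\sqrt\tau)=\sqrt\lambda+O(1).$$
This proves the first claim.

For the second, let $\zeta=(\xi,\eta)$ be a unit vector. Always $\zeta^\top V(t)\zeta\ge|\eta|^2\lambda$. If $|\eta|$ is below a sufficiently small constant, Lemma 3(i) and (ii) show that $\zeta^\top V(t)\zeta$ is at least a positive multiple of $t$. As $\lambda=O(t)$, the claim follows. ∎

### B. A counting lemma

We next show that a law can achieve a very small error in some direction for only few plants. The argument follows Rissanen's counting method [15], with an additional union bound because the direction may be random.

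A *predictor* at horizon $t$ is a pair $\nu=(\hat\mu,\check K)$. For $s<t$, the vector $\hat\mu(s)\in\mathbb R^n$ is a Borel function of the seed and $x(0),\dots,x(s)$. The matrix $\check K$ is a Borel function of the record up to time $t$. Put $\rho_t=t^{-1/2}\log t$. For $g>0$, let $\mathcal A(K,\nu)$ be the event
$$\sum_{s<t}|\hat\mu(s)-\mu_K(s)|^2\le g\sigma^2\log t,\qquad\|\check K-K\|_F\le\rho_t.$$

**Lemma 5.** *Let $a,b\ge0$. For each $t=2^j$, let $\mathcal P_t$ be a set of $O(t^{(a+b)/2})$ predictors. Let $\mathcal P_t(K)\subseteq\mathcal P_t$ have $O(t^{b/2})$ elements, uniformly in $K$, and put $\mathcal A_j(K)=\bigcup_{\nu\in\mathcal P_t(K)}\mathcal A(K,\nu)$. Then*
$$\dim_H\{K\in\mathcal K:\mathbb P_K(\mathcal A_j(K)\text{ infinitely often})>0\}\le a+(\sqrt b+\sqrt g)^2.$$

*Proof.* Let $\mathbb Q_\nu$ be the distribution of the record up to time $t$ when the same adaptive law is used and $x(s+1)=\hat\mu(s)+w(s)$. Under $\mathbb P_K$, we have $\log(d\mathbb P_K/d\mathbb Q_\nu)=M+\frac12\langle M\rangle$, where
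$$M=\sigma^{-2}\sum_{s<t}(\mu_K(s)-\hat\mu(s))^\top w(s),\qquad\langle M\rangle=\sigma^{-2}\sum_{s<t}|\mu_K(s)-\hat\mu(s)|^2.$$
Fix $b'>b$. The variable $\exp(hM-h^2\langle M\rangle/2)$ has mean one. Markov's inequality with $h=\sqrt{b'/g}$ gives
$$\mathbb P_K\big(M>\sqrt{gb'}\log t,\ \langle M\rangle\le g\log t\big)\le t^{-b'/2}.$$
On the rest of $\mathcal A(K,\nu)$, the likelihood ratio is at most $t^{\sqrt{gb'}+g/2}$. Therefore
$$\mathbb P_K(\mathcal A_j(K))\le O(t^{(b-b')/2})+t^{\sqrt{gb'}+g/2}\sum_{\nu\in\mathcal P_t}\mathbb Q_\nu(\mathcal A(K,\nu)).\tag{7}$$

Let $\mathcal K_j=\{K:\mathbb P_K(\mathcal A_j(K))\ge j^{-2}\}$, and choose a maximal $3\rho_t$-separated subset of $\mathcal K_j$, of size $N_j$. For fixed $\nu$, the events $\mathcal A(K,\nu)$ are disjoint as $K$ runs through this subset. Summing (7) over it gives, for large $j$,
$$N_j=O(j^2t^{d'/2}),\qquad d'=a+(\sqrt{b'}+\sqrt g)^2.$$
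Thus $\mathcal K_j$ is covered by $N_j$ balls of radius $3\rho_t$, and $\sum_jN_j\rho_{2^j}^{\,d''}<\infty$ for every $d''>d'$. Hence $\dim_H\limsup_j\mathcal K_j\le d'$. By the Borel–Cantelli lemma, the set in the statement is contained in $\limsup_j\mathcal K_j$. Let $b'\downarrow b$. ∎

### C. Logarithmic excitation for general designs

**Theorem 3.** *Consider a family as in Section V-A, any adaptive law, and $\beta\in[0,1]$. There is a set $\mathcal E\subseteq\mathcal K$ with*
$$\dim_H\mathcal E\le(m-1)(n+\beta)$$
*such that, for every $K\in\mathcal K\setminus\mathcal E$, a.s. on $\mathcal T_\beta$,*
$$\liminf_{t\to\infty}\frac{\lambda_{\min}(V(t))}{\log(1/\varepsilon(t))}>0.\tag{8}$$
*In particular, if $m\le n$, then (8) holds a.s. on $\mathcal T$ for almost every $K$.*

*Proof.* By Lemma 3, a.s. on $\mathcal T$ there is an integer $c\ge1$ such that
$$\sum_{s<t}|z(s)|^2\le ct\quad(t\ge1),\qquad\sum_{s\in I_i}x(s)x(s)^\top\ge\frac{2^i}cI\quad(i\ge c).\tag{9}$$
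For fixed $c$ and $\gamma>0$, let $\mathcal B_{c,\gamma}$ be the part of $\mathcal T_\beta$ on which (9) holds and $\liminf_t\lambda_{\min}(R(t))/\log t<\gamma$. Let $\mathcal E_{c,\gamma}=\{K:\mathbb P_K(\mathcal B_{c,\gamma})>0\}$. We bound its dimension by Lemma 5.

*Nets.* Fix $\beta'>\beta$ and $t=2^j$. Let $\eta$ range over a $t^{-\beta'/2}$-net of the unit sphere of $\mathbb R^m$. For each $\eta$, let $H$ range over a $t^{-1/2}$-net of $(I-\eta\eta^\top)\mathcal K$, so that $\eta^\top H=0$. The pairs $(\eta,H)$ index $\mathcal P_t$. The subset $\mathcal P_t(K)$ contains, for each $\eta$, one pair with $\|H-(I-\eta\eta^\top)K\|_F\le t^{-1/2}$. The nets can be chosen to satisfy the size conditions of Lemma 5 with
$$a=(m-1)n,\qquad b=(m-1)\beta'.$$

Since $R(t)$ increases, the lower limit in $\mathcal B_{c,\gamma}$ is also attained along powers of two. Moving an eigenvector to the net changes $\sqrt{\eta^\top R(t)\eta}$ by at most $t^{-\beta'/2}\sqrt{\operatorname{tr}R(t)}=o(1)$. So on $\mathcal B_{c,\gamma}$, for infinitely many $j$, some pair in $\mathcal P_t(K)$ satisfies
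$$\eta^\top R(t)\eta+c\le\gamma\log t.\tag{10}$$

*Predictors.* As in [21], we estimate the gain by regressing the input on the state. Put
$$\bar K_i=\Big(\sum_{s\in I_i}u(s)x(s)^\top\Big)\Big(\sum_{s\in I_i}x(s)x(s)^\top\Big)^\dagger,\qquad K_i=H+\eta\eta^\top\bar K_i.$$
Extend $(A(\cdot),B(\cdot))$ to a bounded Lipschitz map on $\mathbb R^{m\times n}$. Define $\hat\mu(0)=\hat\mu(1)=0$, $\hat\mu(s)=\mu_{K_i}(s)$ for $s\in I_{i+1}$, and $\check K=K_j$. Given $(\eta,H)$, these depend only on the record.

Assume (9), and let $i\ge c$. The row $\eta^\top(\bar K_i-K)$ is the least squares coefficient of $\eta^\top e$ on $x$ over $I_i$. Fitted values have no more energy than the response. Hence, for pairs in $\mathcal P_t(K)$,
$$\|K_i-K\|_F^2\le\frac1t+c\,2^{-i}\sum_{s\in I_i}(\eta^\top e(s))^2.\tag{11}$$
Multiply (11) by $\sum_{s\in I_{i+1}}|z(s)|^2\le c\,2^{i+1}$, use the Lipschitz bound, and sum over $c\le i<j$. The times $s<2^c$ contribute a bounded amount. We obtain
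$$\sum_{s<t}|\hat\mu(s)-\mu_K(s)|^2\le C_c\big(1+\eta^\top R(t)\eta\big),$$
where $C_c$ depends only on $c$ and the family. Moreover, (10) and (11) give $\|\check K-K\|_F\le\rho_t$ for large $t$.

*Conclusion.* Apply Lemma 5 with $g=C_c\gamma/\sigma^2$ and let $\beta'\downarrow\beta$:
$$\dim_H\mathcal E_{c,\gamma}\le(m-1)n+\big(\sqrt{(m-1)\beta}+\sqrt{C_c\gamma}/\sigma\big)^2.\tag{12}$$
So $\mathcal E=\bigcup_c\bigcap_{\gamma>0}\mathcal E_{c,\gamma}$ satisfies the stated dimension bound. For $K\notin\mathcal E$, we have $\liminf_t\lambda_{\min}(R(t))/\log t>0$ a.s. on $\mathcal T_\beta$, and Lemma 4 gives (8). Finally, $(m-1)(n+1)<mn$ when $m\le n$. ∎

**Corollary 2.** *Let $\sigma>0$ and $m\le n$, and let $\Omega$ be an open set of plants. Let $F:\Omega\to\mathbb R^{m\times n}$ be a $C^1$ map that assigns a stabilizing gain to each plant, with surjective derivative almost everywhere. Put $K=F(A_{\rm s},B_{\rm s})$, and let $f$ be bounded and Borel in the plant. For every adaptive law and almost every plant in $\Omega$, a.s. on $\mathcal T$, the bound (8) holds and the ordinary least squares estimate converges to $(A_{\rm s},B_{\rm s})$.*

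*Proof.* Countably many compact boxes in $C^1$ coordinates $(K,\vartheta)$, with $K=F$, cover almost all of $\Omega$. For fixed $\vartheta$, each box gives a Lipschitz family to which Theorem 3 applies. The plants for which (8) fails on $\mathcal T$ with positive probability form a Borel set, which is null by Fubini's theorem. Now apply Lemma 1(c) with $\Theta=[A_{\rm s}\ \ B_{\rm s}]$. ∎

### D. The sharp constant for MRAC

**Theorem 4.** *Let $\sigma>0$ and $\beta\in[0,1]$. Fix $B_{\rm s}$ of full column rank and any adaptive law, which may know $B_{\rm s}$. For almost every $K$, the plant $(A_{\rm m}-B_{\rm s}K,B_{\rm s})$ satisfies, a.s. on $\mathcal T_\beta$,*
$$\liminf_{t\to\infty}\frac{\lambda_{\min}(B_{\rm s}^\top B_{\rm s}S(t))}{\log(1/\varepsilon(t))}\ \ge\ \sigma^2\big(\sqrt n-\sqrt{(m-1)\beta}\big)^2.$$
*The right side equals $n\sigma^2$ if $m=1$ or $\beta=0$.*

*Proof.* Replace $u$ by $(B_{\rm s}^\top B_{\rm s})^{1/2}u$. This changes $\varepsilon(t)$ by a bounded factor, so we may assume $B_{\rm s}^\top B_{\rm s}=I$. We may also restrict $K$ to a bounded set. Repeat the proof of Theorem 3 with the same $\check K$, but with
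$$\hat\mu(s)=A_{\rm m}x(s)+B_{\rm s}\big((I-\eta\eta^\top)u(s)-Hx(s)\big).$$
Then
$$\mu_K(s)-\hat\mu(s)=B_{\rm s}\eta\eta^\top e(s)+B_{\rm s}\big(H-(I-\eta\eta^\top)K\big)x(s).$$
The two terms are orthogonal. By (9) and (10), the total squared prediction error is at most $\eta^\top R(t)\eta+c\le\gamma\log t$. Thus (12) holds with $C_c=1$.

Consequently, $\mathcal E_{c,\gamma}$ is null for every $c$ and every $\gamma$ below the claimed constant. Take the union over $c$ and rational $\gamma$, and apply Lemma 4. ∎

To show sharpness, we use a projected least squares update of the kind studied in [22]. Let $r=0$ and $f=0$. Let $W\in\mathbb R^{n\times m}$ have orthonormal columns, let $\mathcal K$ be compact and convex, and put
$$\Gamma(t)=I+\sum_{s<t}x(s)x(s)^\top,\qquad y(t)=W^\top(x(t+1)-A_{\rm m}x(t)).$$
Start from $\hat K(0)\in\mathcal K$ and apply $u(t)=\hat K(t)x(t)$. Let $\hat K(t+1)$ be the point of $\mathcal K$ nearest to
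$$\hat K(t)-y(t)x(t)^\top\Gamma(t+1)^{-1}$$
in the norm $Z\mapsto\|Z\,\Gamma(t+1)^{1/2}\|_F$.

**Proposition 1.** *Let $0\le\delta<1/2$, and let $\mathcal K$ have sufficiently small diameter, depending only on $A_{\rm m}$. For every plant $(A_{\rm m}-B_{\rm s}K,B_{\rm s})$ with $K\in\mathcal K$ and $\|B_{\rm s}-W\|_2\le\delta$, a.s. $\hat K(t)\to K$ and*
$$\limsup_{t\to\infty}\frac{\operatorname{tr}R(t)}{\log t}\le\frac{mn\sigma^2}{1-2\delta}.$$

*Proof.* For small diameter, the matrices $A_{\rm m}+B_{\rm s}(\hat K(t)-K)$ are uniform contractions in one norm. Hence $|x(t)|^2=O(\log t)$, and property (i) of Lemma 3 holds. By (ii), all eigenvalues of $\Gamma(t)$ are of order $t$. So $h(t)=x(t)^\top\Gamma(t+1)^{-1}x(t)$ satisfies
$$h(t)\to0,\qquad\sum_{s<t}h(s)\le\log\det\Gamma(t)=n\log t+O(1).$$

Put $\omega=W^\top w$ and $J(t)=\|(\hat K(t)-K)\Gamma(t)^{1/2}\|_F^2$. We have $y=W^\top B_{\rm s}e+\omega$, and the projection does not increase the distance to $K$. Therefore
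$$J(t+1)-J(t)\le|e|^2-2e^\top y+h|y|^2\le-(1-2\delta)|e|^2-2e^\top\omega+h|y|^2,$$
with all signals evaluated at $t$. For every $\kappa>0$, we have $|y|^2\le(1+\kappa)|\omega|^2+C_\kappa|e|^2$. Sum over time, and apply (1) to $e^\top\omega$ and to $h(|\omega|^2-m\sigma^2)$. Since $h\to0$ and $\kappa$ is arbitrary,
$$J(t)+(1-2\delta-o(1))\operatorname{tr}R(t)\le(mn\sigma^2+o(1))\log t.$$
Both claims follow. ∎

For this law, $\mathcal T_0$ holds a.s. and $\log(1/\varepsilon(t))\sim\log t$. Since $\lambda_{\min}(V)\le\lambda_{\min}(S)$ and $S\le R$, we obtain three sharpness statements.

- The logarithmic order in (8) is attained, even when $B_{\rm s}$ is not known exactly.
- If $\delta=0$ and $\mathcal K$ is a ball, Theorem 4 and Proposition 1 give $S(t)/\log t\to n\sigma^2I$ a.s. for almost every $K\in\mathcal K$. So the constant $n\sigma^2$ is optimal.
- If $\mathcal K$ is a ball in the affine space of gains with a prescribed first row, then $V(t)$ is always singular. So the dimension bound $(m-1)n$ for $\beta=0$ is optimal.

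### E. Discussion on closed-loop identifiability

The classical argument against identification concerns the limiting loop, whose information matrix per sample is singular. Our results concern the total information. In Proposition 1, the fluctuations of the gain supply an amount of order $\log t$, which vanishes per sample but diverges in total. Theorem 3 shows that a law cannot avoid this divergence by converging slowly, by updating rarely, or by choosing the unexcited direction adaptively.

Logarithmic growth falls just short of the condition $\lambda_{\min}/\log\lambda_{\max}\to\infty$ of [16], under which least squares is consistent at every parameter. This is why our consistency statements rest on Lemma 1.

## VI. Examples

### A. The examples of Wang, Baldi and van Waarde

Both simulated plants in [1] converge without being identified. In the first, $(n,m)=(4,3)$ and the columns of $B_{\rm s}$ satisfy $b_3=3b_1-2b_2$. In the aircraft model, $(n,m)=(3,4)$ and $B_{\rm s}$ has a zero row. Both plants have $k=2<m$. The reported informative times, $6$ and $5$, equal $n+k$, in agreement with Corollary 1.

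### B. Pole placement and linear quadratic control

Single-input placement of prescribed stable poles satisfies $F(A+B\Delta,B)=F(A,B)-\Delta$. Its derivative is thus surjective at every controllable pair.

The linear quadratic gain with weights $Q_x,Q_u>0$ is analytic on the set of stabilizable pairs, by the implicit function theorem. This set is connected, as one sees by scaling $A$ to zero. At $A=0$, the derivative with respect to $A$ is
$$\Delta\mapsto-(Q_u+B^\top Q_xB)^{-1}B^\top Q_x\Delta,$$
which is surjective if $\operatorname{rank}B=m$. By analyticity, the derivative is surjective almost everywhere when $m\le n$.

Corollary 2 therefore covers both designs, although they lie on opposite sides of the distinction drawn in [8].

### C. Input-output data

Consider $y(t+1)=A\varphi(t)+Bu(t)+w(t)$, with white Gaussian noise as above. Here $\varphi(t)\in\mathbb R^n$ is a known Borel function of the outputs up to time $t$ and the earlier inputs. Let the ideal input be $K\varphi(t)$.

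On the event that the law self-tunes and $t^{-1}\sum_{s<t}\varphi(s)\varphi(s)^\top$ has a positive definite limit, properties (i)–(iii) of Lemma 3 hold with $x=\varphi$ and $f=0$. The remaining proofs use only these properties and the Gaussian distribution of the next measurement. Hence Theorem 3 and Corollary 2 hold on this event.

This covers minimum variance regulation of square ARX plants with invertible $B$, where $F=-B^{-1}A$. Even if a regulator's own estimate tends to a wrong multiple of the parameter, least squares on the same record is consistent on this event, for almost every plant.

## VII. Conclusions

For almost every matched plant without redundant inputs, no adaptive law achieves convergence of the MRAC gains without generating data that identify the plant. This holds without noise and with white Gaussian noise. In the noisy case with $m\le n$, the required excitation is at least logarithmic in the achieved accuracy, and this bound extends to a broad class of feedback designs.

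We have not determined the optimal constant or the optimal exceptional dimension when $m>1$ and $\beta>0$. General designs with $m>n$, non-Gaussian noise and noisy state measurements also remain open.

## References

[1] J. Wang, S. Baldi, and H. J. van Waarde, "Bridging model reference adaptive control and data informativity," arXiv:2502.21091, 2025.

[2] K. J. Åström and B. Wittenmark, "On self tuning regulators," *Automatica*, vol. 9, 1973.

[3] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[4] J. Wang, S. Baldi, and H. J. van Waarde, "Necessary and sufficient conditions for data-driven model reference control," arXiv:2310.11159, 2023.

[5] J. Wang, S. Baldi, and H. J. van Waarde, "Data-driven robust model reference adaptive control with parameter convergence," arXiv:2606.07911, 2026.

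[6] A. Becker, P. R. Kumar, and C. Z. Wei, "Adaptive control with the stochastic approximation algorithm: Geometry and convergence," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[7] P. R. Kumar, "Convergence of adaptive control schemes using least-squares parameter estimates," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[8] J. W. Polderman, *Adaptive Control & Identification: Conflict or Conflux?*, CWI Tract 67, 1989.

[9] J. H. van Schuppen, "Tuning of Gaussian stochastic control systems," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[10] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063, 2026.

[11] L. Vignola, M. Zeilinger, and B. D. Lee, "Polylogarithmic regret via certainty equivalence in degenerate LQR," arXiv:2611.21927, 2026.

[12] T. L. Lai and H. Robbins, "Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes," *Z. Wahrsch. Verw. Gebiete*, vol. 56, 1981.

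[13] Z. Liu, "Control and identification in least-squares self-tuning regulation with unknown input gain," arXiv:2609.11831, 2026.

[14] T. L. Lai, "Asymptotically efficient adaptive control in stochastic regression models," *Adv. Appl. Math.*, vol. 7, 1986.

[15] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[16] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[17] J. Sternby, "On consistency for the method of least squares using martingale theory," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[18] H. Rootzén and J. Sternby, "Consistency in least-squares estimation: A Bayesian approach," *Automatica*, vol. 20, 1984.

[19] A. Sankar, D. A. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.

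[20] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[21] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," in *Proc. ICML*, 2020.

[22] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.
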